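# A Multi-Step Reduction from Reinforcement Learning to Online Learning: The Sample Cost of an Inexact Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Tachet des Combes, Boots and Gordon reduced reinforcement learning (RL) to regret minimization. Let $H=1/(1-\gamma)$ and normalize values to $[0,1]$. With $d$ basis distributions for the occupancy measure and a $k$-dimensional critic class, their algorithm uses $\tilde O((d+k)H^2/\epsilon^2)$ samples, and its guarantee loses a further $H$ times the critic's approximation error. We generalize the reduction so that this bias can be exchanged for samples, and we find the optimal rate of exchange. If the critic class approximates the values of the candidate policies within $\zeta$, then

$$\tilde O\left(\frac{H}{\epsilon^2}\Big(d\,\min\{H,\,1+H\zeta/\epsilon\}^2+k\Big)\right)$$

samples remove the critic's bias entirely. The algorithm does not need to know $\zeta$. A lower bound for all algorithms with a generative model matches the first term, up to logarithms, at every value of $\zeta$.

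## 1 INTRODUCTION

Saddle-point methods for RL learn two objects: a state-action distribution (the actor) and a value function (the critic). Cheng et al. [1] showed that the regret of this pair bounds the suboptimality of the resulting policy, even when both come from restricted classes. Their sample complexity does not depend on the numbers of states and actions.

Their guarantee contains two biases. One, which we call $\epsilon_\Psi$, measures how well the basis represents the optimal occupancy measure. The other is $2H$ times the critic's uniform error. A critic with error $1/H$ therefore makes the guarantee vacuous, however many samples are drawn.

We determine how many samples it takes to overcome a given critic error. Write

$$L_x=\min\{H,\ 1+Hx/\epsilon\}.$$

Let $\zeta_0$ be the critic error on the stationary policies that the basis represents. Let $\zeta\ge\zeta_0$ be the error on policies that switch among them (Section 3.3). The table omits logarithms.

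| Result | Samples | Suboptimality |
|---|---|---|
| [1, Theorem 3 and Proposition 5] | $(d+k)H^2/\epsilon^2$ | $\epsilon+\epsilon_\Psi+2H\zeta_0$ |
| Theorem 2, $L=1$ | $(d+k)H/\epsilon^2$ | $\epsilon+\epsilon_\Psi+2H\zeta_0$ |
| Theorem 2, any $L\in[1,H]$ | $(dL^2+k)H/\epsilon^2$ | $\epsilon+\epsilon_\Psi+2H\zeta/L$ |
| **Theorem 3**, $\zeta$ unknown | $(dL_\zeta^2+k)H/\epsilon^2$ | $\epsilon+\epsilon_\Psi$ |
| Theorem 4, stationary output | $d(dL_{\zeta_0}^2+k)H/\epsilon^2$ | $\epsilon+\epsilon_\Psi$ |
| **Theorem 5**, lower bound | $dL_\zeta^2H/\epsilon^2$ | $\epsilon$, with $\epsilon_\Psi=0$ |

Thus critic error is free up to $\epsilon/H$. Its cost then grows quadratically, and stops growing at $\zeta=\epsilon$.

The reduction rests on three changes to [1].

1. The critic is applied at the end of a rollout of mean length $L$.
2. The output policy follows one iterate for a random stretch before choosing another. This lets a single critic serve as the comparator in all rounds, although each round uses a different rollout policy.
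3. The comparator is transformed from $f$ to $f-\alpha f^2$, which pays for the sampling variance.

Each change has antecedents. The rollouts are $\lambda$-returns [2], whose trade-off between bias and variance is classical in policy evaluation [3, 4] and is also used in control [5, 6]. The output policy is built from options [7], and non-stationary policies are known to reduce error amplification in dynamic programming [8]. The quadratic term adapts the total-variance argument [9, 10] to distributions that violate the flow constraints. The lower bound adapts combination locks with hidden, unbalanced state classes [11, 12].

For tabular problems the optimal horizon dependence is known [10, 13, 14], including for model-free algorithms [15], and we claim nothing new there. With function approximation, later saddle-point methods use coherence conditions [16] or core sets [17, 18]. The closest is that of Neu and Okolo [18]. It uses a changing comparator, needs order $\epsilon^{-4}$ samples, and keeps the critic error as a bias. Abbasi-Yadkori et al. [19] need no critic, but they read entries of the transition matrix applied to the basis, which a generative model does not supply. A rate linear in $H$ was recently obtained in a value-based setting with a coverage condition [20]. We know of no earlier matching bounds on sample complexity as a function of critic error.

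## 2 SETUP & PRELIMINARIES

Consider a Markov decision process with finite but arbitrarily large spaces $\mathcal S,\mathcal A$. It has transitions $P$, rewards $r\in[0,1]$, initial distribution $p$ and discount $\gamma\in[0,1)$. Values are normalized:

$$V^\pi(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\Bigm| s_0=s\Big].$$

A policy is $\epsilon$-optimal if $V^\pi(p)\ge V^*(p)-\epsilon$. A *sample* is either a draw from $p$, or a query at a pair $(s,a)$ that returns its reward and a next state. Throughout, $\epsilon,\delta\in(0,1)$ and $\operatorname{sp}(v)=\max v-\min v$.

### 2.1 The Lagrangian

For a function $v$ on states and a distribution $\mu$ on state-action pairs, let

$$a_v(s,a)=r(s,a)+H\big(\gamma Pv(s,a)-v(s)\big),\qquad \mathcal L(v,\mu)=p^\top v+\mu^\top a_v .$$

Write $\bar\mu$ for the state marginal of $\mu$. The policy $\pi_\mu(a|s)=\mu(s,a)/\bar\mu(s)$ is taken to be uniform where $\bar\mu(s)=0$.

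The occupancy measure $\mu^*$ of an optimal policy satisfies $\bar\mu^*=(1-\gamma)p+\gamma P^\top\mu^*$. Hence $\mathcal L(v,\mu^*)=V^*(p)$ for every $v$, which is the performance difference lemma [21]. Since $\operatorname{sp}(a_v)\le2H\max\{1,\operatorname{sp}(v)\}$, every distribution $\mu$ satisfies

$$V^*(p)\le\mathcal L(v,\mu)+\max\{1,\operatorname{sp}(v)\}\,H\|\mu-\mu^*\|_1. \tag{1}$$

### 2.2 Function Approximators

As in [1], we are given distributions $\psi_1,\dots,\psi_d$ on state-action pairs, which we can sample and evaluate. They form the columns of $\Psi$. Their convex hull is $\mathcal M_\Psi$, and

$$\epsilon_\Psi=H\min_{\mu\in\mathcal M_\Psi}\|\mu-\mu^*\|_1 .$$

The critic class $\mathcal F$ consists of functions from $\mathcal S$ to an interval $I\supseteq[0,1]$ of length $B$. We fix a prior $\rho$ on $\mathcal F$. We also fix a number $K$ such that every sup-norm ball of radius $\epsilon/(25H)$ centered in $\mathcal F$ has prior mass at least $e^{-K}$.

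For a finite class, $K=\log|\mathcal F|$ works. For a compact convex class of dimension $k$, such as the linear class of [1], the uniform prior gives $K=k\log(25BH/\epsilon)$. Indeed, the ball around $f$ contains $(1-t)f+t\mathcal F$ for $t=\epsilon/(25BH)$.

Clipping all functions to $[0,1]$ makes $B=1$. It increases neither $K$ nor the distance to any value function.

## 3 A MULTI-STEP VIEW

The proofs omitted from this section are in Appendix A.

### 3.1 Two Losses in the One-Step Reduction

The reduction in [1] compares the critic with the value function of $\pi_{\hat\mu}$, where $\hat\mu$ is the average actor. An error $\xi$ in this comparator can change $\mathcal L$ by order $H\xi$, because $\mathcal L$ multiplies a one-step difference by $H$. For the same reason, a one-sample estimate of $\mathcal L$ can have variance of order $H^2$. Longer rollouts address the first loss, and Section 4 addresses the second.

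### 3.2 Segments

Fix $\lambda\in[0,1]$, and set $L=1/(1-\gamma\lambda)\in[1,H]$ and $b=L/H$. Then

$$1-b\lambda=L(1-\lambda),\qquad 1/b=H(1-\lambda)+\lambda. \tag{2}$$

A *segment* of a policy $\pi$ from $(s,a)$ begins with a query at $(s,a)$. After each query, which returns some state $s^+$, it does one of three things:

- with probability $1-\gamma$, it stops at a fresh state $s'\sim p$;
- with probability $\gamma(1-\lambda)$, it stops at $s'=s^+$;
- with probability $\gamma\lambda$, it queries $s^+$ with an action drawn from $\pi$.

The number of queries is geometric with mean $L$. A segment *from $s$* also draws its first action from $\pi$.

We record $z=(s,r,s')$, where $s$ is the first state and $r$ is the last reward observed. For a function $u$ on states, define

$$\Delta u(z)=u(s')-u(s),\qquad D_u(z)=br+\Delta u(z).$$

The symbol $\mathbb E_\mu$ refers to a segment of $\pi_\mu$ from a state drawn from $(1-b\lambda)\bar\mu+b\lambda p$. Finally, define the $\lambda$-return

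$$(S_\mu u)(s)=u(s)+\lambda\,\mathbb E\big[D_u(z)\bigm| z\text{ is a segment of }\pi_\mu\text{ from }s\big].$$

The critic will play functions of this form. They never have to be computed, because segments give unbiased feedback.

**Lemma 1.** *Let $w=S_\mu u$.*

*(a) Draw $(s,a)$ from any distribution $\mu'$. Let $z^1,z^2,z^3$ be segments of $\pi_\mu$ from $(s,a)$, from $s$, and from a draw of $p$, respectively. Then*
$$X=D_u(z^1)-\lambda D_u(z^2)+\tfrac{\lambda}{H}D_u(z^3) \tag{3}$$
*has mean $\mathcal L(w,\mu')/H$.*

*(b) $\mathcal L(w,\mu)=\frac1b\mathbb E_\mu[D_u]$.*

*(c) $\operatorname{sp}(w)\le\max\{1,\operatorname{sp}(u)\}$.*

### 3.3 Switching Policies

The loss $\mathbb E_\mu[D_u]$ is affine in $u$. When $\lambda>0$ it is no longer linear in $\mu$, so averaging the actors does not average the losses. We average their segments instead.

The *switching policy* $\hat\pi$ of $\mu_1,\dots,\mu_N$ holds an index $n$, which is initially uniform. Before each action, including the first, it *redraws* the index with probability $1-\lambda$. A redraw at $s$ picks $n$ with probability proportional to $\bar\mu_n(s)$, or uniformly if all these numbers vanish. The policy then acts according to $\pi_{\mu_n}$.

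Let $\hat V(s)$ be its value from $s$, given that a redraw precedes the first action. For $\lambda=0$ we recover the output of [1], since then $\hat\pi=\pi_{\hat\mu}$ and $\hat V=V^{\pi_{\hat\mu}}$.

**Lemma 2.** *Let $\hat{\mathbb E}=\frac1N\sum_n\mathbb E_{\mu_n}$. For every function $f$ on states,*
$$\hat{\mathbb E}[D_{\hat V}]=b\,V^{\hat\pi}(p),\qquad \big|\hat{\mathbb E}[f(s)\,\Delta\hat V]\big|\le2b\|f\|_\infty .$$

We can now define the two critic errors:

$$\zeta_0=\sup_{\mu\in\mathcal M_\Psi}\inf_{f\in\mathcal F}\|f-V^{\pi_\mu}\|_\infty,\qquad \zeta=\sup_{\hat\pi}\inf_{f\in\mathcal F}\|f-\hat V\|_\infty .$$

The second supremum ranges over all $\lambda$ and all finite sequences in $\mathcal M_\Psi$.

## 4 THE REDUCTION

Fix $\alpha\ge0$. Define

$$f_\alpha=f-\alpha f^2,\qquad \mathcal E(f,\mu)=\tfrac1b\mathbb E_\mu[(\Delta f)^2],\qquad \mathcal J(f,\mu)=\mathcal L(S_\mu f_\alpha,\mu)+\alpha\,\mathcal E(f,\mu).$$

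The regret of a sequence $(v_n,\mu_n)_{n\le N}$ against $(f,\mu)$ is

$$\operatorname{Regret}_N(f,\mu)=\sum_{n=1}^N\big[\mathcal L(v_n,\mu)-\mathcal J(f,\mu_n)\big].$$

The comparator is charged for its own second moment $\mathcal E$, which makes this regret easier to control.

**Theorem 1.** *Let $(v_n,\mu_n)_{n\le N}$ be any sequence. Let $\hat\pi$ be its switching policy and $\hat v=\frac1N\sum_nv_n$. For every $f:\mathcal S\to I$ and every distribution $\mu$,*

$$\begin{aligned}V^*(p)-V^{\hat\pi}(p)\le{}&\frac{\operatorname{Regret}_N(f,\mu)}N+8\alpha B^2+2(1+2\alpha B)(1-\lambda)H\|f-\hat V\|_\infty\\&+\max\{1,\operatorname{sp}(\hat v)\}\,H\|\mu-\mu^*\|_1 .\end{aligned}$$

Taking $\lambda=\alpha=0$, $f=\hat V$ and $\mu=\mu^*$ gives Theorem 1 of [1] for the averaged decision. In general, the critic error is scaled by $1-\lambda$, and the second-moment charge costs only $8\alpha B^2$, with no factor of $H$.

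### 4.1 Proof of Theorem 1

Apply (1) to $\hat v$, note that $\mathcal L$ is affine in $v$, and add the following inequality.

**Proposition 1.** *For every $f:\mathcal S\to I$,*
$$\frac1N\sum_n\mathcal J(f,\mu_n)\le V^{\hat\pi}(p)+8\alpha B^2+2(1+2\alpha B)(1-\lambda)H\|f-\hat V\|_\infty .$$

*Proof.* By Lemma 1(b), the left side equals $\frac1b\hat{\mathbb E}[D_{f_\alpha}+\alpha(\Delta f)^2]$. Put $e=f-\hat V$ and $\xi=\|e\|_\infty$. Both $\xi$ and $\|f\|_\infty$ are at most $B$. Since $(\Delta f)^2-\Delta(f^2)=-2f(s)\Delta f$,

$$D_{f_\alpha}+\alpha(\Delta f)^2=D_{\hat V}-2\alpha f(s)\Delta\hat V+\Delta e-2\alpha f(s)\Delta e .$$

Apply $\frac1b\hat{\mathbb E}$ to each term on the right.

By Lemma 2, the first two terms contribute at most $V^{\hat\pi}(p)+4\alpha B$.

A segment ends at a fresh draw from $p$ with probability $(1-\gamma)L=b$. The laws of $s$ and $s'$ therefore both dominate $b\lambda p$, so their $\ell_1$ distance is at most $2(1-b\lambda)$. By (2), the third term contributes at most $2H(1-\lambda)\xi$.

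The last term contributes at most $4\alpha B\xi/b$. By (2), this is at most $4\alpha BH(1-\lambda)\xi+4\alpha B^2$. Summing and using $B\ge1$ finishes the proof. ∎

## 5 SAMPLE COMPLEXITY OF MULTIPLICATIVE WEIGHTS

We apply the reduction with a multiplicative update for each player.

> **Algorithm 1: Multi-step multiplicative weights for RL**
>
> **Input:** $\epsilon,\delta,\lambda$, the basis $\Psi$ and the prior $\rho$.
>
> Set $\alpha=\epsilon/(25B^2)$, $\eta=\alpha/110$, $\Lambda=2dL\log(5d/\delta)+K/L$ and $N=\lceil13000B^2H\Lambda/\epsilon^2\rceil$. Start from $W_1=(1,\dots,1)$ and $\rho_1=\rho$.
>
> For $n=1,\dots,N$:
>
> 1. Set $\theta_n=W_n/\|W_n\|_1$ and $\mu_n=\Psi\theta_n$.
> 2. Draw $f\sim\rho_n$, a uniform index $i_n$, and $(s,a)\sim\psi_{i_n}$. Compute $X_n$ by (3), with $u=f_\alpha$ and policy $\pi_{\mu_n}$.
> 3. Obtain $W_{n+1}$ by dividing coordinate $i_n$ of $W_n$ by $1-\eta X_n/L$.
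> 4. Draw a fresh segment $z_n$ from the law of $\mathbb E_{\mu_n}$. Set $\rho_{n+1}(df)\propto e^{-\eta\ell_f(z_n)}\rho_n(df)$, where $\ell_f=D_{f_\alpha}+\frac\alpha2(\Delta f)^2$.
>
> **Output:** the switching policy $\hat\pi$ of $\mu_1,\dots,\mu_N$, and the number $U=\max_ig_i+R$, where
> $$g_i=\frac{dHL}{\eta N}\log W_{N+1,i},\qquad R=\frac{dHL}{\eta N}\log\frac{5d}\delta .$$

**Theorem 2.** *Let $\epsilon_{\mathcal F}=2(1-\lambda)H\inf_{f\in\mathcal F}\|f-\hat V\|_\infty$. With probability at least $1-\delta$, Algorithm 1 uses*

$$O\left(\frac{B^2H\,\big(dL^2\log(5d/\delta)+K\big)}{\epsilon^2}\right)$$

*samples, and*

$$V^*(p)-\big(1+\tfrac\epsilon{10}\big)B\epsilon_\Psi\ \le\ U\ \le\ V^{\hat\pi}(p)+0.9\epsilon+\big(1+\tfrac\epsilon{10}\big)\epsilon_{\mathcal F}. \tag{4}$$

*In particular, $\hat\pi$ is $(\epsilon+B\epsilon_\Psi+\epsilon_{\mathcal F})$-optimal.*

The last claim follows from (4) when $B\epsilon_\Psi+\epsilon_{\mathcal F}\le1$, and is trivial otherwise.

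Consider a clipped linear class. At $\lambda=0$ we obtain the uniform-norm bias bound of [1, Proposition 5] with a factor $H$ fewer samples. With the sample budget of [1], we may instead take $L=\sqrt H$. Since $1-\lambda\le1/L$, the critic error is then amplified by only $2\sqrt H$.

The sample bound holds for any critic class. For the unclipped linear class of [1], Appendix E also implements each round in expected polynomial time. This is slower than the linear time per round in [1].

### 5.1 Proof Sketch of Theorem 2

The actor's regret is controlled by the second moment of $X_n$ under its own distribution $\mu_n$, as in second-order bounds for prediction with experts [22]. This adds a term of order $\eta\,\mathcal E$, evaluated at the critics actually played. The quadratic part of $\ell_f$ puts a larger negative term of the same form in the critic's regret, which absorbs it. Only the comparator's second moment remains, and Proposition 1 pays for that. Appendix B gives the full proof.

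### 5.2 Extension to Unknown Critic Error

The left inequality in (4) does not involve the critic error. Comparing $U$ with a Monte Carlo estimate of $V^{\hat\pi}(p)$ therefore certifies a run, and we can double the segment length until the certificate succeeds.

In the next two theorems, $\mathcal F$ is a compact convex class of dimension $k$, clipped to $[0,1]$. The notation $\tilde O$ hides logarithms of $d$, $H$, $1/\epsilon$, $1/\delta$ and the range of the class before clipping. Both proofs are in Appendix C.

**Theorem 3.** *There is an algorithm that does not know $\zeta$ or $\epsilon_\Psi$ and, with probability at least $1-\delta$, returns an $(\epsilon+\epsilon_\Psi)$-optimal policy after*
$$\tilde O\big((dL_\zeta^2+k)H/\epsilon^2\big)$$
*samples.*

### 5.3 Extension to Stationary Policies

Switching policies can be removed from both the output and the assumption, at the cost of a factor $d$.

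**Theorem 4.** *Given $x\ge\zeta_0$, one can find $\mu\in\mathcal M_\Psi$ such that $\pi_\mu$ is $(\epsilon+\epsilon_\Psi)$-optimal, with probability at least $1-\delta$, using $\tilde O\big(d(dL_x^2+k)H/\epsilon^2\big)$ samples.*

## 6 A MATCHING LOWER BOUND

**Theorem 5.** *There is a constant $c_0>0$ with the following property. Let $H\ge2$, $\epsilon\le1/2000$, $x\in[0,1]$ and $d\ge6+4\log_2L_x$. Suppose*

$$T<\frac{c_0\,dL_x^2H}{\epsilon^2\log(2L_x)} .$$

*Then there are finite spaces $\mathcal S,\mathcal A$, known $p$ and $r$, a basis of size $d$, a compact convex critic class of dimension at most $L_x+3$, and a family of transition kernels such that:*

1. *every member has $\epsilon_\Psi=0$ and $\zeta_0\le\zeta\le x$;*
2. *no algorithm using $T$ samples returns an $\epsilon$-optimal policy with probability at least $2/3$ on every member.*

*The logarithm can be omitted if also $d\ge3L_x+1$.*

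The algorithm may query any pairs adaptively and may return a history-dependent policy. In this parameter range, Theorems 3 and 5 show that the minimax sample complexity for $\epsilon_\Psi=0$ and critic error at most $\zeta$ is

$$\tilde\Theta\left(\frac{dH}{\epsilon^2}\min\Big\{H,\ 1+\frac{H\zeta}\epsilon\Big\}^2\right)$$

whenever the bound $k$ on the critic dimension satisfies $L_\zeta+3\le k\le dL_\zeta^2$. Under the weaker assumption on $\zeta_0$, Theorem 4 shows that the dependence on horizon, accuracy and critic error is the same.

The hard instance is a cycle of length about $L_x$, along which a short password must be entered repeatedly. A hidden label records the time of the first mistake and slightly biases a coin that is rarely tossed. The label is erased after each cycle, so a critic that ignores it has small error. A learner who lacks the password can rarely delay the first mistake by more than a few steps, so each query reveals very little. Appendix D gives the proof.

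The remaining bias $\epsilon_\Psi$ is also necessary, up to a constant. Take absorbing states *win* and *lose*, with rewards $1$ and $0$. Add a zero-reward state $s_0$ where one unknown action out of $A$ leads to *win* and the others lead to *lose*. Start at $s_0$ with probability $t$ and at *win* otherwise. A basis consisting of one point mass at *win* has $\epsilon_\Psi=2t$. After $T$ queries, the expected loss for a uniformly chosen unknown action is at least $\gamma t(1-(T+1)/A)$. This tends to $\gamma\epsilon_\Psi/2$ as $A$ grows.

## 7 CONCLUSION

With a generative model and an occupancy basis, the critic's approximation error affects only the number of samples needed. The multi-step reduction attains the optimal dependence on that error without knowing it. Two questions remain open: whether the extra factor $d$ in Theorem 4 is necessary, and whether the optimal rate can be reached with linear time per round.

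# Appendix

## A Missing Proofs of Section 3

For segments of $\pi=\pi_\mu$ from $(s,a)$, let $Q(s,a)=\mathbb E[br+u(s')]$ and $\bar Q(s)=\sum_a\pi(a|s)Q(s,a)$. Then $w=S_\mu u=(1-\lambda)u+\lambda\bar Q$. The first query is also the last with probability $1/L$, and $b/L=1/H$. Conditioning on the first step gives

$$Q=\tfrac1H\big(r+p^\top u\big)+\gamma Pw. \tag{5}$$

Below, $r^\pi$ and $P^\pi$ denote the reward vector and transition matrix under $\pi$.

### A.1 Proof of Lemma 1

(a) By (5),

$$\mathbb E[D_u(z^1)-\lambda D_u(z^2)\mid s,a]=Q(s,a)-w(s)=\tfrac1H\big(p^\top u+a_w(s,a)\big).$$

Also $\lambda\,\mathbb E[D_u(z^3)]=p^\top(w-u)$. Hence $\mathbb E[X]=\frac1H(p^\top w+\mu'^\top a_w)$.

(b) Take $\mu'=\mu$. Then $z^1$ and $z^2$ are both segments from $s\sim\bar\mu$. So $\mathbb E[X]$ gives weight $1-\lambda$ to starts from $\bar\mu$ and weight $\lambda/H$ to starts from $p$. By (2), it equals $\frac1L\mathbb E_\mu[D_u]$. Now apply (a).

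(c) By (5), $w$ differs by a constant from $(1-\lambda)u+\frac\lambda Hr^\pi+\gamma\lambda P^\pi w$. Taking spans and rearranging gives $\operatorname{sp}(w)\le(1-b\lambda)\operatorname{sp}(u)+b\lambda$. ∎

### A.2 Proof of Lemma 2

Let $V_n(s)$ be the value of $\hat\pi$ from $s$ when its first action uses index $n$. With $\pi=\pi_{\mu_n}$,

$$V_n=\tfrac1Hr^\pi+\gamma P^\pi\big((1-\lambda)\hat V+\lambda V_n\big).$$

For $u=\hat V$, equation (5) shows that $\bar Q$ solves the same equation with the constant $p^\top\hat V/H$ added. The solution is unique because $\gamma\lambda<1$. Thus $\bar Q=V_n+b\,p^\top\hat V$, and

$$\hat{\mathbb E}[D_{\hat V}\mid n,s]=V_n(s)-\hat V(s)+b\,p^\top\hat V. \tag{6}$$

Call a segment *ordinary* if its start was drawn from $\bar\mu_n$, and *initial* if it was drawn from $p$.

Given an ordinary start at $s$, the index $n$ has the redraw distribution, so $V_n(s)$ averages to $\hat V(s)$. Given an initial start, which has probability $b\lambda$, the index is uniform. Averaging (6) therefore gives

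$$\tfrac1b\hat{\mathbb E}[D_{\hat V}]=(1-\lambda)\,p^\top\hat V+\frac\lambda N\sum_np^\top V_n=V^{\hat\pi}(p).$$

Given an ordinary start at $s$, the mean of $\Delta\hat V$ is $b$ times the difference between $p^\top\hat V$ and a mean reward. It therefore lies in $[-b,b]$. Initial starts have probability at most $b$, and $|\Delta\hat V|\le1$. Each kind of start thus contributes at most $b\|f\|_\infty$ to the second quantity in the lemma. ∎

## B Proof of Theorem 2

Let $\delta'=\delta/5$, and define

$$v_n=\mathbb E_{f\sim\rho_n}[S_{\mu_n}f_\alpha],\qquad \mathcal E_n=\mathbb E_{f\sim\rho_n}[\mathcal E(f,\mu_n)].$$

Both are determined by the history before round $n$. Write $\mathbb E_n$ for expectation given that history.

We repeatedly use the following consequence of Markov's inequality. Suppose positive adapted variables $\Pi_n$ satisfy $\mathbb E_n\Pi_n\le e^{c_n}$, with $c_n$ determined by the history. Then, with probability at least $1-\delta'$,

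$$\sum_n\log\Pi_n\le\sum_nc_n+\log(1/\delta'). \tag{7}$$

### B.1 Second Moments

Direct expansion gives

$$D_{f_\alpha}=br+\big(1-\alpha f(s)-\alpha f(s')\big)\Delta f,\qquad \ell_f=br+\big(1-\tfrac{3\alpha}2f(s)-\tfrac\alpha2f(s')\big)\Delta f .$$

Both have absolute value at most $b+\frac54|\Delta f|\le\frac94B$. It follows that

$$D_{f_\alpha}^2,\ \ell_f^2\le3\big(b^2+(\Delta f)^2\big),\qquad |X_n|\le7B. \tag{8}$$

In particular, $\eta|\ell_f|\le1$ and $\eta|X_n|\le\frac12$.

Let $x_{n,i}=\mathcal L(v_n,\psi_i)$ and $q_{n,i}=\mathbb E_n[X_n^2\mid i_n=i]$. By Lemma 1(a), $\mathbb E_n[X_n\mid i_n=i]=x_{n,i}/H$.

The quantity $\theta_n^\top q_n$ is the second moment of (3) when $(s,a)\sim\mu_n$. In that case $z^1$ and $z^2$ start from $\bar\mu_n$. For each of them, the mean of $(\Delta f)^2$ is at most $\mathbb E_{\mu_n}[(\Delta f)^2]+bB^2$. Bound $X^2$ by three times the sum of the squares of its three terms, and use (8) and $H^{-2}\le b$. This gives

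$$\theta_n^\top q_n\le18\big(2bB^2+b\,\mathcal E_n\big)+16bB^2=b\,(52B^2+18\mathcal E_n). \tag{9}$$

### B.2 The Actor

The update makes the estimates $g_i$ optimistic, as in high-probability bandit algorithms [23].

**Lemma 3.** *Each of the following holds with probability at least $1-\delta'$.*

*(a) $g_i+R\ge\frac1N\sum_nx_{n,i}$ for all $i$.*

*(b) $\max_ig_i-R\le\frac1N\sum_n\theta_n^\top\big(x_n+\frac{2\eta}bq_n\big)$.*

*(c) $g_i-R\le\frac1N\sum_n\big(x_{n,i}+\frac{2\eta}bq_{n,i}\big)$ for all $i$.*

*Parts (a) and (c) hold for any rule that chooses $\theta_n$ from the history.*

*Proof.* Let $\chi=\eta/(dHL)$ and $Y_{n,i}=\frac\eta LX_n\mathbf 1\{i_n=i\}$. Then $W_{n+1,i}=W_{n,i}/(1-Y_{n,i})$, and

$$\mathbb E_nY_{n,i}=\chi x_{n,i},\qquad 2\,\mathbb E_nY_{n,i}^2=\chi\tfrac{2\eta}bq_{n,i}.$$

Also $g_i=\log W_{N+1,i}/(\chi N)$ and $R=\log(d/\delta')/(\chi N)$.

For (a), apply (7) to $\Pi_n=1-Y_{n,i}$ with $c_n=-\chi x_{n,i}$, and take a union bound over $i$.

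Since $1/(1-y)\le1+y+2y^2$ for $|y|\le\frac12$,

$$\mathbb E_n\frac1{1-Y_{n,i}}\le1+\chi\Big(x_{n,i}+\frac{2\eta}bq_{n,i}\Big).$$

For (c), apply (7) to $\Pi_n=1/(1-Y_{n,i})$, again with a union bound. For (b), apply it to

$$\Pi_n=\frac{\|W_{n+1}\|_1}{\|W_n\|_1}=\sum_i\frac{\theta_{n,i}}{1-Y_{n,i}},$$

and use $\max_iW_{N+1,i}\le d\prod_n\Pi_n$. ∎

### B.3 The Critic

The next lemma is an exponential-moment argument of the kind used in PAC-Bayesian analysis [24].

**Lemma 4.** *With probability at least $1-2\delta'$, simultaneously for all sets $\mathcal U$ of positive prior mass,*

$$\sum_n\mathbb E_{f\sim\rho_n}\mathbb E_{\mu_n}[\ell_f-\eta\ell_f^2]\le\sup_{f\in\mathcal U}\sum_n\mathbb E_{\mu_n}[\ell_f+\eta\ell_f^2]+\frac2\eta\log\frac1{\delta'\rho(\mathcal U)} .$$

*Proof.* Call the left side $G_0$, and call the sum under the supremum $G(f)$. Set

$$Z=\int e^{-\eta\sum_n\ell_f(z_n)}\rho(df),\qquad Z'=\int e^{\eta\sum_n\ell_f(z_n)-\eta G(f)}\rho(df).$$

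We use $e^y\le1+y+y^2$ for $|y|\le1$.

The variable $Z$ is the product of the factors $\int e^{-\eta\ell_f(z_n)}\rho_n(df)$. By (7), $Z\le e^{-\eta G_0}/\delta'$ with probability at least $1-\delta'$.

For each fixed $f$, the integrand of $Z'$ has expectation at most one. Hence $Z'\le1/\delta'$ with probability at least $1-\delta'$.

On these two events, the Cauchy–Schwarz inequality gives, for every $\mathcal U$,

$$\rho(\mathcal U)^2e^{-\eta\sup_{\mathcal U}G}\le\Big(\int e^{-\eta G/2}d\rho\Big)^2\le ZZ'\le e^{-\eta G_0}/\delta'^2 .$$

Take logarithms. ∎

### B.4 Summary

Suppose Lemma 3(a), Lemma 3(b) and Lemma 4 hold.

**Lower bound on $U$.** Lemma 3(a) gives $U\ge\mathcal L(\hat v,\mu)$ for all $\mu\in\mathcal M_\Psi$. Lemma 1(c) gives $\operatorname{sp}(\hat v)\le(1+2\alpha B)B$. Since $2\alpha B\le0.08\epsilon$, inequality (1) proves the left side of (4).

**Upper bound on $U$.** By Lemma 3(b) and (9),

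$$U\le\frac1N\sum_n\big[\mathcal L(v_n,\mu_n)+36\eta\,\mathcal E_n\big]+104\eta B^2+2R .$$

Divide Lemma 4 by $bN$, and apply Lemma 1(b) and (8). Since $\frac\alpha2-3\eta\ge36\eta$ and $\frac\alpha2+3\eta\le\alpha$,

$$\frac1N\sum_n\big[\mathcal L(v_n,\mu_n)+36\eta\,\mathcal E_n\big]\le\sup_{f\in\mathcal U}\frac1N\sum_n\mathcal J(f,\mu_n)+6\eta b+\frac{2H}{\eta LN}\log\frac1{\delta'\rho(\mathcal U)} .$$

Let $\mathcal U$ be the ball of radius $\epsilon/(25H)$ around any $f^\circ\in\mathcal F$. The center may depend on the data, because Lemma 4 holds for all $\mathcal U$ at once. Combining the last two displays gives

$$U\le\sup_{f\in\mathcal U}\frac1N\sum_n\mathcal J(f,\mu_n)+\alpha B^2+\frac{2H\Lambda}{\eta N}.$$

Now apply Proposition 1. The terms in $\alpha B^2$ total $9\alpha B^2=0.36\epsilon$. The radius of $\mathcal U$ contributes at most $0.09\epsilon$. The last term is at most $0.43\epsilon$ by the choice of $N$. Taking the infimum over $f^\circ$ proves the right side of (4).

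**Samples.** The algorithm draws $4N$ segments and at most $6N$ states from $p$. The segment lengths are independent and geometric with mean $L$. By a Chernoff bound, their sum exceeds $\lceil8NL\rceil$ with probability at most $e^{-N}\le\delta'$. The algorithm thus uses $O(NL)$ samples, and the total failure probability is at most $5\delta'=\delta$. ∎

## C Proofs of Theorems 3 and 4

Here $B=1$, and we may assume $\epsilon_\Psi\le1$. We prove suboptimality $7\epsilon+\epsilon_\Psi$; rescaling $\epsilon$ then gives the statements. The failure probability is divided equally among all calls below.

To evaluate a policy, run it from $p$, stop after each step with probability $1/H$, and record the last reward. This is an unbiased estimate in $[0,1]$. By Hoeffding's inequality, $\tilde O(H/\epsilon^2)$ samples estimate the value within $\epsilon$.

### C.1 Proof of Theorem 3

Run Algorithm 1 with $\lambda=1-2^{-j}$ for $j=0,\dots,\lceil\log_2H\rceil$, and finally with $\lambda=1$. After each run, compute an estimate $\tilde V$ of $V^{\hat\pi}(p)$ within $\epsilon$. Stop and return $\hat\pi$ as soon as $U-\tilde V\le5\epsilon$.

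When the procedure stops, the left side of (4) gives $V^*(p)-V^{\hat\pi}(p)\le7\epsilon+\epsilon_\Psi$.

If $(1-\lambda)H\zeta\le\epsilon$, the right side of (4) gives $U-\tilde V\le0.9\epsilon+2.2\epsilon+\epsilon$, so the procedure stops. This condition holds at $\lambda=1$ at the latest.

Since $L\le\min\{H,1/(1-\lambda)\}$, every executed run has $L\le2L_\zeta$. There are $O(\log2H)$ runs, so Theorem 2 gives the sample bound. ∎

### C.2 Proof of Theorem 4

The case $d=1$ follows from (1) with $v=V^{\pi_{\psi_1}}$, so let $d\ge2$. Set $1-\lambda=\min\{1,\epsilon/(Hx)\}$, which gives $L\le L_x$. Let $\Psi\theta^\circ$ attain the minimum in $\epsilon_\Psi$.

Run Algorithm 1 with $\theta_n$ frozen at a point $\theta$, while still updating $W_n$. The switching policy is then $\pi_{\Psi\theta}$, so $\epsilon_{\mathcal F}\le2\epsilon$.

Repeat Appendix B.4 with $g^\top\theta+R$ in place of $U$, using Lemma 3(c) in place of Lemma 3(b). This gives

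$$g^\top\theta+R\le V^{\pi_{\Psi\theta}}(p)+3.1\epsilon.$$

Lemma 3(a) and (1) give $g^\top\theta^\circ+R\ge V^*(p)-\epsilon_\Psi-0.1\epsilon$. Therefore

$$V^*(p)-V^{\pi_{\Psi\theta}}(p)\le4\epsilon+\epsilon_\Psi+g^\top(\theta^\circ-\theta). \tag{10}$$

Moreover $\|g\|_\infty\le14dH$, by (8) and the bound $|\log(1-y)|\le2|y|$ for $|y|\le\frac12$.

Now run the center-of-gravity method, starting from the probability simplex $\Sigma$. At the current centroid $\theta$, compute $g$ and keep the points $\theta'$ with $g^\top(\theta'-\theta)\ge0$. Make $\lceil3d\log(1/t)\rceil$ such cuts, where $t=\epsilon/(28dH)$.

Suppose every centroid has suboptimality above $5\epsilon+\epsilon_\Psi$. By (10), each cut satisfies $g^\top(\theta^\circ-\theta)>\epsilon$. It is therefore a proper cut, and it keeps the set $(1-t)\theta^\circ+t\Sigma$, whose relative volume is $t^{d-1}$.

Grünbaum's theorem [25] states that a half-space bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. After all the cuts, the relative volume is thus below $t^{d-1}$, a contradiction.

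Finally, evaluate each centroid's policy within $\epsilon$ and return the best. Its suboptimality is at most $7\epsilon+\epsilon_\Psi$. The cost is that of $\tilde O(d)$ runs of Algorithm 1. ∎

## D Proof of Theorem 5

Let $J=\lfloor\min\{H,\,Hx/(500\epsilon)\}\rfloor$, so that $J\le L_x\le501(J+1)$. All instances have absorbing states *win* and *lose*. The reward is $1$ at *win* and $0$ elsewhere. A *toss with bias $c$* moves to *win* with probability $c$ and to *lose* otherwise.

We use two standard facts. First, for $c,c'\in[\frac14,\frac34]$, the Bernoulli relative entropy satisfies $\operatorname{kl}(c,c')\le\frac{16}3(c-c')^2$.

Second, let a secret $\sigma$ be uniform on at least four values. Suppose it can be guessed with average probability at least $0.55$ from a transcript with law $\mathbb P_\sigma$. For any law $\mathbb P_0$ that does not depend on $\sigma$, Pinsker's and Jensen's inequalities give

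$$\mathbb E_\sigma\operatorname{KL}(\mathbb P_0\|\mathbb P_\sigma)\ge2(0.55-0.25)^2=0.18. \tag{11}$$

### D.1 The Case $J<32$

Here $L_x$ is bounded by a constant, and a standard bandit instance suffices.

There is one initial state, with $A=d-2\ge4$ actions. Action $a$ stays there with probability $\gamma$. Otherwise it makes a toss with bias $\frac12+8\epsilon\mathbf 1\{a=\sigma\}$. The basis consists of point masses on the $A$ initial pairs and on one pair at each absorbing state. The critic class contains all $[0,1]$-valued functions on the three states. Thus $\epsilon_\Psi=\zeta=0$.

Any policy has value $\frac\gamma{1+\gamma}\big(\frac12+8\epsilon\,\omega(\sigma)\big)$, where $\omega$ is a distribution on actions determined by the policy alone. Since $\gamma\ge\frac12$, an $\epsilon$-optimal policy has $\omega(\sigma)\ge\frac58$, which identifies $\sigma$.

Let $\mathbb P_0$ use fair tosses. By the chain rule, the left side of (11) is at most $\frac{16}3(8\epsilon)^2T/(AH)$. Hence $T=\Omega(dH/\epsilon^2)$.

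### D.2 The Construction for $J\ge32$

Take $m=3$ if $d\ge3L_x+1$, and $m=1+\lceil2\log_2J\rceil$ otherwise. Let $A=\lfloor(d-1)/m\rfloor$. In both cases

$$A\ge2,\qquad m\le J/2,\qquad A^{m-1}\ge J^2 .$$

There are $A$ actions, and the secret is a string $\sigma=(\sigma_0,\dots,\sigma_{m-1})$ of actions.

The nonabsorbing states form layers $0,\dots,J$, each with $M^2$ states, where $M$ will be large. The initial distribution is uniform on layer $0$.

Each of these states has a hidden label $y\in\{0,\dots,J\}$. In each layer, every label below $J$ is carried by exactly $M$ states, and the remaining states have label $J$. Let $\bar y$ be the mean label in a layer, and set

$$\kappa=500\epsilon/J,\qquad c(y)=\tfrac12+\kappa(y-\bar y)\in[\tfrac14,\tfrac34].$$

From a state with label $y$, the transitions are as follows.

- **Layer $h<J$.** The next label is $y$ if the action is $\sigma_{h\bmod m}$, and $\min\{y,h\}$ otherwise. The next state is uniform among the states of layer $h+1$ with that label.
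- **Layer $J$.** With probability $1/H$, make a toss with bias $c(y)$. With probability $1/J$, return to a uniform state of layer $0$. Otherwise stay in place.

The family contains all secrets and all labelings. The sequence of layers visited is a Markov chain that does not depend on the policy, the secret or the labels. A *pass* runs from layer $0$ until the next return or toss.

**The basis is exact.** Labels never increase within a pass. So the policy that plays $\sigma_{h\bmod m}$ in layer $h<J$, and action $1$ elsewhere, is optimal. Its state occupancy is uniform within each layer and equal on the two absorbing states. It is the same for every member of the family.

For each $j<m$ and each action $a$, restrict this occupancy to the layers $h<J$ with $h\equiv j\pmod m$, normalize it, and pair it with $a$. Add one distribution for the remaining states, paired with action $1$. These $mA+1\le d$ distributions contain $\mu^*$ in their convex hull. Repeat columns to obtain exactly $d$.

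**The critic error is at most $x$.** Let $\mathcal F$ consist of the $[0,1]$-valued functions that are constant on each layer. Its dimension is $J+3$.

A switching policy built from this basis sees a nonabsorbing state only through its layer. Its runs from two states of the same layer can therefore be coupled to share layers, indices and actions, and to coincide after the first return. A toss precedes that return with probability at most $J/H$, and the two biases differ by at most $\kappa J$. Hence $\hat V$ varies within a layer by at most $500\epsilon J/H\le x$.

### D.3 A Good Policy Reveals the Secret

Let $\Gamma=\mathbb E[\gamma^{t_{\rm abs}}]$, where $t_{\rm abs}$ is the absorption time. The mean time spent in layer $J$ is $H$, and the mean number of passes is $1+H/J$. So $\mathbb E[t_{\rm abs}]=2H+J\le3H$. Since $H\ge32$, Jensen's inequality gives $\Gamma\ge\gamma^{3H}\ge1/25$.

Draw a time $\tau$ with $\Pr(\tau=t)\propto\gamma^t\Pr(s_t\in\text{layer }0)$. Condition the trajectory on being in layer $0$ at time $\tau$, and let $y_t$ be the label of $s_t$. Splitting the value according to the pass in which the toss occurs gives

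$$V^\pi(p)=\Gamma\,\mathbb E[c(y_{\tau+J})].$$

The state $s_\tau$ is uniform on layer $0$, and the optimal policy preserves its label. Therefore

$$V^*(p)-V^\pi(p)=\Gamma\kappa\,\mathbb E[y_\tau-y_{\tau+J}].$$

Take the first $m$ actions of this pass as a guess for $\sigma$. If $y_\tau=J$ and the guess is wrong, the label falls by at least $J/2$. Since $\Pr(y_\tau\ne J)=J/M$,

$$V^*(p)-V^\pi(p)\ge10\epsilon\,\big(\Pr(\text{wrong guess})-J/M\big).$$

An $\epsilon$-optimal policy thus guesses correctly with probability at least $0.9-J/M$.

A learner can produce this guess itself. It draws $\tau$ and the conditioned sequence of layers, whose laws are known, and runs its policy along that sequence. This needs extra queries only in layers below $J$. Their number is finite almost surely, and its law depends on neither $M$ nor the learner. Fix $T'$ so that the total number of queries exceeds $T'$ with probability at most $0.01$.

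### D.4 The Labels Stay Hidden

Choose the labeling uniformly at random. Call a state *seen* once it has been queried or returned. Consider an ideal experiment with the following rules.

- A query in layer $h<J$ returns a uniform unseen state of layer $h+1$, which receives the label prescribed in Appendix D.2.
- A nonabsorbing state first seen in any other way is a *root*, and receives label $J$.
- All other transitions are unchanged.

In the real experiment, condition on the transcript and on the labels of the seen states. The likelihood depends only on those labels, because the class sizes are fixed. The remaining labels are therefore uniformly arranged.

During the first $T'$ queries, at most $2T'$ states are seen. A new root has a label below $J$ with probability at most $JM/(M^2-2T')$. A query below layer $J$ returns a seen state with probability at most $2T'/M$. Otherwise its answer is uniform among the unseen states, by symmetry.

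The two experiments can thus be coupled for $T'$ queries with failure probability at most

$$T'\left(\frac{2JM}{M^2-2T'}+\frac{2T'}M\right),$$

which tends to zero as $M$ grows.

A learner that succeeds with probability $2/3$ guesses $\sigma$ in the real experiment with probability at least $\frac23(0.9-J/M)$. For large $M$, it therefore guesses $\sigma$ in the ideal experiment with probability at least $0.55$.

### D.5 Information per Query

Let $\mathbb P_\sigma$ be the law of the learner's transcript in the ideal experiment. Each seen state of layer $J$ descends from a unique root, in some layer $h$, through a string of $J-h$ actions. Both $h$ and this string are determined by the transcript. The state's label is $h+n_\sigma$, where $n_\sigma$ is the length of the longest prefix of the string that contains no mistake.

Define $\mathbb P_0$ by using bias $c(h)$ in place of $c(h+n_\sigma)$. This law does not depend on $\sigma$.

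For a fixed root layer and action string, and uniform $\sigma$, we have $\Pr(n_\sigma\ge j)\le A^{-\min\{j,m\}}$. Consequently

$$\mathbb E_\sigma[n_\sigma^2]\le\sum_{j\ge1}(2j-1)A^{-j}+J^2A^{-m}\le\frac7A .$$

Only queries in layer $J$ contribute to the relative entropy. There are at most $T$ of them, and each causes a toss with probability $1/H$. The chain rule, with expectations taken under $\mathbb P_0$, gives

$$\mathbb E_\sigma\operatorname{KL}(\mathbb P_0\|\mathbb P_\sigma)\le\frac TH\cdot\frac{16}3\kappa^2\cdot\frac7A .$$

Comparing with (11) yields $T=\Omega(AHJ^2/\epsilon^2)$. Since $A=\Omega(d/m)$ and $J=\Omega(L_x)$, both bounds in the theorem follow. ∎

## E Computation with Linear Critics

After rescaling, the critic class of [1] is $f_w(s)=\phi(s)^\top w$ with $\|w\|_2\le1$ and $\|\phi(s)\|_2\le C_v$. For $C_v\ge1$, Theorem 2 applies to it with $B=2C_v$.

The only nontrivial step of Algorithm 1 is sampling from $\rho_n$. Its density on the unit ball is proportional to $e^{h(w)}$, where $h$ is a possibly indefinite quadratic. Related distributions on the sphere are known to be tractable [26]. We give a direct argument, in real arithmetic with eigendecomposition as a primitive.

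Rotate coordinates so that $h$ is a sum of univariate quadratics. Let $G=O(NC_v^2)$ bound its Lipschitz constant on the ball of radius $2$. Tile space by grid cubes of side $t=1/(\sqrt k\,(k+G))$, and represent each cube by its vertex $tj$ closest to the origin, where $j\in\mathbb Z^k$.

A cube meets the unit ball exactly when $\sum_ij_i^2\le t^{-2}$. Give each such cube the weight $e^{h(tj)}$. This weight is a product over coordinates. Dynamic programming over the partial sums of $j_i^2$ therefore samples a cube in proportion to its weight in polynomial time.

Draw $w$ uniformly from that cube, and accept it with probability $e^{h(w)-h(tj)-1}\mathbf 1\{\|w\|_2\le1\}$. This is at most one because $|h(w)-h(tj)|\le1$. An accepted point has law $\rho_n$.

All the cubes lie in the ball of radius $1+1/(k+G)$. By scaling, the integral of $e^h$ over that ball is at most $e$ times its integral over the unit ball. Each trial is therefore accepted with probability at least $e^{-3}$, and the expected time is polynomial in $k$, $N$ and $C_v$.
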